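# Steffensen and Secant Methods without General Position: Classical Orders from Most Nearby Starting Points for Generic Smooth Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Henrici's form of Steffensen's method and the sequential secant method solve a system of $n$ equations by interpolating at points generated by the iteration itself. Their classical orders are $2$ and the positive root $\tau$ of $t^{n+1}=t^n+1$. The known proofs assume that the interpolation points stay uniformly in general position, or modify the methods to enforce this. We show that this assumption can fail from most starting points, even for a decoupled system, and we remove it. Let $x^*$ be a zero of a $C^3$ system in $\mathbb R^n$ with invertible Jacobian, and let the starting points be drawn independently and uniformly from a small ball of radius $\rho$ about $x^*$. Under explicit nondegeneracy conditions on the first two derivatives at $x^*$, which hold for almost all values of these derivatives, we prove the following. With probability at least $1-\rho^\alpha$ for some $\alpha>0$, the unmodified methods are well defined at every step in exact arithmetic, and they converge with orders exactly $2$ and $\tau$. A priori error bounds are also obtained.

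**Keywords:** Steffensen's method; secant method; divided difference; general position; order of convergence

**MSC:** 65H10; 65B05

## 1. Introduction

Discretized integral equations and boundary value problems lead to systems

$$G(x)=0, \tag{1}$$

where $G:\mathbb D\subseteq\mathbb R^n\to\mathbb R^n$ and $n\ge2$. When the Jacobian is not available, the Newton step is replaced by

$$x\longmapsto x-[u,x;G]^{-1}G(x), \tag{2}$$

where the divided difference $[u,x;G]$ is a matrix that maps $u-x$ to $G(u)-G(x)$. Behl, Argyros and Alansari [1] analyze methods built on (2) with $u=x+G(x)$. They obtain a radius of convergence and a priori error bounds by assuming that the divided difference is close to a fixed invertible operator throughout a ball.

The two points $u$ and $x$ determine the divided difference in one direction only. The classical way to complete it from values of $G$ is to interpolate at $n+1$ nodes $v_0,\dots,v_n$. Set

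$$d_j=(-1)^j\det\big(G(v_i)\big)_{i\ne j},\qquad S(v_0,\dots,v_n)=\frac{\sum_{j=0}^n d_jv_j}{\sum_{j=0}^n d_j}. \tag{3}$$

Then $\sum_j d_jG(v_j)=0$, and $S$ is defined exactly when the residuals $G(v_j)$ are affinely independent. If the nodes are also affinely independent, the slope of the affine interpolant is a divided difference for every pair of nodes, and $S$ is the corresponding step (2). Two choices of nodes are classical.

**Special case 1** (Steffensen's method in the form of Henrici [2], p. 116):

$$v_0=x_k,\qquad v_{j+1}=v_j+G(v_j),\qquad x_{k+1}=H(x_k):=S(v_0,\dots,v_n). \tag{4}$$

This is also the cycled form of minimal polynomial extrapolation and of reduced rank extrapolation at full depth $n$.

**Special case 2** (the sequential secant method [3,4]):

$$x_{k+n+1}=S(x_k,\dots,x_{k+n}). \tag{5}$$

This method needs one evaluation of $G$ per step in every dimension. Its step coincides with that of Anderson acceleration [5] with window $n$.

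The orders of (4) and (5) are known to be at least $2$ and $\tau$, where $\tau>1$ solves $\tau^{n+1}=\tau^n+1$, provided that the nodes of *every* step satisfy a general position condition such as

$$\left|\det\left(\frac{v_1-v_0}{\|v_1-v_0\|},\dots,\frac{v_n-v_{n-1}}{\|v_n-v_{n-1}\|}\right)\right|\ge c>0. \tag{6}$$

See Bittner [4], Tornheim [6], and Ortega and Rheinboldt [7], Chapter 11. Noda [8] and Nievergelt [9] studied (4) under invertibility conditions on the difference matrices. Smith, Ford and Sidi [10] drew attention to the corresponding gap in the proofs for cycled extrapolation, and the later theorems of Jbilou and Sadok [11] and Sidi [12] retain a hypothesis on the iterates. Other authors alter the method, by replacing or discarding nodes that become nearly dependent [13,14].

This theory has the following limitations.

- ($L_1$) Condition (6) concerns infinitely many iterates that have not yet been computed.
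- ($L_2$) It can be false from most starting points (Example 1).
- ($L_3$) In general there is no ball of convergence (Example 3). Conditions like those of [1] then fail, and give no guidance on the starting points.
- ($L_4$) Without (6), there are no a priori error bounds for the unmodified methods.

We address them as follows, for $C^3$ systems near a solution $x^*$ at which $G'(x^*)$ is invertible.

- ($L_1$)′ Condition (6) is replaced by conditions on $G'(x^*)$ and $G''(x^*)$, which hold for almost all values of these derivatives (Proposition 1). For (5), the only condition is that $G''(x^*)(z,\cdot)$ be invertible for some $z$.
- ($L_2$)′ The analysis allows the determinant in (6) to tend to zero.
- ($L_3$)′ Under these conditions, random starting points in a small ball of radius $\rho$ about $x^*$ succeed with probability at least $1-\rho^\alpha$ (Theorems 1 and 2).
- ($L_4$)′ From the successful starting points, two-sided a priori error bounds hold at every step, and the orders are exactly $2$ and $\tau$.

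To our knowledge, these orders have not previously been proved for the unmodified methods without a hypothesis on the iterates.

The proofs follow the directions of the errors, which evolve approximately under a quadratic map. At each step we discard the starting points whose iterates come too close to a degenerate configuration or to the critical set of that map. We then bound the probability density of the surviving iterates. Discarding orbits near a critical set is an idea familiar from Benedicks and Carleson [15]. Estimates of the loss of volume under iteration in terms of degrees and Jacobians come from complex dynamics [16,17]. No result of these papers is used below.

## 2. Convergence Analysis I: Steffensen's Method

The norm is Euclidean, and $U(x,\rho)$ is the open ball. We write $|Y|$ for Lebesgue measure, $\omega$ for surface measure on the unit sphere, and $\theta(x)=x/\|x\|$. The measure

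$$\nu(dx)=\|x\|^{-n}dx$$

is invariant under dilations. A *shell* is a set $\{\varepsilon\le\|x\|\le2\varepsilon\}$. The points of a shell whose directions lie in a set $\Theta$ have $\nu$-measure $\omega(\Theta)\log2$. Positive constants $c,C$ may depend on $G$ and on fixed parameters, but never on the scales, on $t$, or on the index of an infinite induction.

Assume:

($H_1$) $G$ is of class $C^3$ near $x^*$, $G(x^*)=0$, and $G'(x^*)$ is invertible.

In the proofs we translate $x^*$ to $0$. Define

$$N(x)=x-G'(0)^{-1}G(x),\qquad N_\varepsilon(z)=\varepsilon^{-2}N(\varepsilon z),\qquad Q(z)=-\tfrac12G'(0)^{-1}G''(0)(z,z).$$

When $\varepsilon\|z\|$ is small, Taylor's formula gives

$$\|N_\varepsilon(z)-Q(z)\|+\|N_\varepsilon'(z)-Q'(z)\|\le C\varepsilon(1+\|z\|)^3. \tag{7}$$

Since $\sum_j d_jG(v_j)=0$, we may replace $v_j$ by $N(v_j)$ in the numerator of (3). Hence, for positive scales $\varepsilon_j$,

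$$S(\varepsilon_0z_0,\dots,\varepsilon_nz_n)=\frac{\sum_j\varepsilon_j\delta_jN_{\varepsilon_j}(z_j)}{\sum_j\varepsilon_j^{-1}\delta_j},\qquad \delta_j=(-1)^j\det\big(z_i-\varepsilon_iN_{\varepsilon_i}(z_i)\big)_{i\ne j}. \tag{8}$$

Put $\delta_j^0=(-1)^j\det(z_i)_{i\neq j}$.

The symbol $O_1(\eta)$ denotes a function of $z$ that is bounded by $C\eta$ on $\|z\|\le3$, together with its derivative. Let $F$ and $B$ be polynomials of bounded degree with bounded coefficients, where $B$ is scalar. By the quotient rule, wherever $|B|$ exceeds a large multiple of $\eta$,

$$\frac{F+O_1(\eta)}{B+O_1(\eta)}-\frac FB\quad\text{and its derivative are bounded by }C\eta|B|^{-3}. \tag{9}$$

For a homogeneous quadratic map $f$, let $J_f(z)=\det f'(z)$. Since $2f(z)=f'(z)z$, we have, for $1\le\|z\|\le2$ and $J_f(z)\ne0$,

$$\|f'(z)^{-1}\|\le C|J_f(z)|^{-1},\qquad \|f(z)\|\ge c|J_f(z)|. \tag{10}$$

Two auxiliary results are needed for both methods. The first is standard.

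**Lemma 1.** *Let $\Pi$ be a nonzero polynomial on $\mathbb R^m$ of degree at most $d$, where $d\geq1$. For $R\ge1$ and $0<s\le1$,*

$$\big|\{z:\|z\|\le R,\ |\Pi(z)|\le s\}\big|\le C_\Pi R^ms^{1/d}.$$

**Proof.** The constant case is clear. Otherwise, rotate the coordinates so that the leading coefficient of $\Pi$ in the first variable is a nonzero constant. Fix the other variables and factor $\Pi$ over $\mathbb C$. If $|\Pi|\le s$, the first variable is within $Cs^{1/d}$ of one of at most $d$ roots. Now apply Fubini's theorem. □

By polar coordinates, the bound $Cs^{1/d}$ also holds on the unit sphere for a homogeneous polynomial, and on a product of spheres for a polynomial that is homogeneous in each vector variable.

**Lemma 2.** *Let $f=F/B$, where $F:\mathbb R^n\to\mathbb R^n$ is a polynomial map of degree at most two and $B$ is a real affine function. Let $\Sigma\subset\mathbb R^n$ be measurable and let $\lambda\ge1$. Suppose that every $z\in\Sigma$ satisfies $\|f'(z)^{-1}\|\le\lambda$. Suppose also that, on the closed ball of radius $1/(4\lambda^2)$ about each such $z$, the function $B$ has no zero, a map $T$ is of class $C^1$, and*

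$$\|f''\|\le\lambda,\qquad \|T-f\|+\|T'-f'\|\le\frac1{32n\lambda^3}.$$

*Then, for every measurable $g\ge0$,*

$$\int_\Sigma g(T(z))\,|\det f'(z)|\,dz\le2^{n+1}\int_{\mathbb R^n}g(w)\,dw. \tag{11}$$

**Proof.** Put $r=1/(4\lambda^2)$. For $z\in\Sigma$ and $\|y-z\|\le r$,

$$\|f'(z)^{-1}f'(y)-I\|\le\tfrac14,\qquad \|f'(z)^{-1}T'(y)-I\|\le\tfrac12.$$

Thus $T$ is injective on this ball, and $f'$ is invertible there.

Suppose that $T(z)=w$. The map $y\mapsto y-f'(z)^{-1}(f(y)-w)$ is a $\frac14$-contraction on the ball and moves $z$ by at most $r/8$. Hence $f(y)=w$ has a solution within $r/6$ of $z$. Distinct points of $\Sigma\cap T^{-1}(w)$ are more than $r$ apart, so they give distinct solutions $y$. Each $y$ is a nonsingular zero of the system $F-Bw$, whose equations have degree at most two. By Bézout's theorem, $\Sigma\cap T^{-1}(w)$ has at most $2^n$ points.

Finally,

$$|\det T'(z)|\ge\left(1-\frac1{32n}\right)^n|\det f'(z)|\ge\frac12|\det f'(z)|.$$

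The area formula gives (11). □

For method (4), let $M=I+G'(x^*)$ and $\chi(s)=\det(sI-M)=\sum_{j=0}^nc_js^j$. Condition ($H_1$) gives $\chi(1)\ne0$. Define

$$D(z)=\det(z,Mz,\dots,M^{n-1}z),\qquad q(z)=\frac1{\chi(1)}\sum_{j=0}^nc_jQ(M^jz). \tag{12}$$

Assume:

($H_2$) The polynomial $D$ is not identically zero. Equivalently, the minimal polynomial of $G'(x^*)$ has degree $n$.

($H_3$) There exist $C,p\ge0$ such that

$$\omega\{\theta:|J_q(\theta)|\le e^{-t}\}\le Ct^pe^{-t}\qquad\text{for all }t\ge1.$$

Simple sufficient conditions for ($H_3$) are given in Section 4. Let

$$\Omega_H(t)=\big\{x:\ 0<\|x\|\le e^{-7nt},\ \ |J_q(\theta(x))|\ge e^{-t},\ \ |D(\theta(x))|\ge e^{-nt}\big\}.$$

**Lemma 3.** *Assume ($H_1$) and ($H_2$). For all sufficiently large $t$, the map $H$ is defined on $\Omega_H(t)$, and the following assertions hold.*

*(a) If $x\in\Omega_H(t)$ and $\theta=\theta(x)$, then*

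$$\big\|\,\|x\|^{-2}H(x)-q(\theta)\big\|\le e^{-t}\|q(\theta)\|,\qquad \|H(x)\|\ge e^{-2t}\|x\|^2.$$

*(b) For every shell $\mathcal S$ and every measurable set $Y$,*

$$\nu\{x\in\mathcal S\cap\Omega_H(t):H(x)\in Y\}\le Ce^t\nu(Y).$$

**Proof.** Write $x=\varepsilon z$ with $\varepsilon\le e^{-7nt}$. The nodes in (4) are $v_j=\varepsilon\big(M^jz+O_1(\varepsilon)\big)$. If $D(z)\ne0$, the Cayley–Hamilton identity $\sum_j c_jM^jz=0$ is, up to a factor, the only linear relation among $z,\dots,M^nz$. Therefore

$$(-1)^j\det(M^iz)_{i\ne j}=(-1)^nc_jD(z).$$

By ($H_2$) and continuity, this holds for all $z$. Formulas (7) and (8) now give

$$T(z):=\varepsilon^{-2}H(\varepsilon z)=\frac{D(z)q(z)+O_1(\varepsilon)}{D(z)+O_1(\varepsilon)}.$$

Let $\Sigma=\{z:1\le\|z\|\le2,\ \varepsilon z\in\Omega_H(t)\}$, and let $\lambda=C_0e^{nt}$ with a large constant $C_0$. On the balls of Lemma 2 we have $|D|\ge e^{-nt}/2$. By (9), $T$ is defined on these balls and

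$$\|T-q\|+\|T'-q'\|\le Ce^{-4nt}.$$

By (10), $\|q'(z)^{-1}\|\le Ce^t$ and $\|q(z)\|\ge ce^{-t}$ on $\Sigma$. Taking $\varepsilon=\|x\|$ proves (a) for large $t$.

For large $t$, Lemma 2 also applies with $f=q$. On $\Sigma$ we have $\|T\|\le C$ and $|J_q|\ge e^{-t}$. Use (11) with $g(w)=\|w\|^{-n}\mathbf 1_Y(\varepsilon^2w)$. The invariance of $\nu$ under dilations gives (b). □

**Theorem 1.** *Assume ($H_1$)–($H_3$), and let $b=2\max_{\|\theta\|=1}\|q(\theta)\|$. Let $\rho>0$ be sufficiently small, and let $x_0$ be uniformly distributed in $U(x^*,\rho)$. Then, with probability at least $1-\rho^{1/(16n)}$, all iterates of method (4) are well defined and, for every $k\ge0$,*

$$\|x_{k+1}-x^*\|\le b\,\|x_k-x^*\|^2, \tag{13}$$

$$\rho^{(k+2)2^k}\le\|x_k-x^*\|\le b^{-1}(b\rho)^{2^k}. \tag{14}$$

*In particular, on this event the convergence is Q-quadratic and the R-order is exactly two.*

**Proof.** Set

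$$K=\frac{\log(1/\rho)}{15n},\qquad t_k=K\big(2^{k+1}-(3/2)^k\big).$$

Then $K\le t_k\le2^{k+1}K$ and

$$t_k-\sum_{j<k}t_j=K(3/2)^k. \tag{15}$$

Write $\theta_k=\theta(x_k)$, and define the events

$$E_0=\{\|x_0\|\ge\rho^2\},\qquad E_{k+1}=E_k\cap\big\{|J_q(\theta_k)|\ge e^{-t_k},\ |D(\theta_k)|\ge e^{-nt_k}\big\}.$$

*Error bounds.* We show by induction that $x_k$ is defined and satisfies (14) on $E_k$. This is clear for $k=0$. If it holds for $k$, then, for $\rho$ small independently of $k$,

$$\|x_k\|\le b^{-1}(b\rho)^{2^k}\le\rho^{(14/15)2^k}\le e^{-7nt_k}.$$

Hence $x_k\in\Omega_H(t_k)$ on $E_{k+1}$. Lemma 3(a) gives (13) and $\|x_{k+1}\|\ge\rho^{2^{k+1}}\|x_k\|^2$. These inequalities imply (14) for $k+1$.

*Density bounds.* By (14), on $E_k$ the point $x_k$ lies in a fixed union of at most $C4^kK$ shells. The law of $x_0$ is bounded by $C\nu$. Applying Lemma 3(b) to each shell, we obtain by induction

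$$\mathbf P(E_k,\ x_k\in Y)\le\Lambda_k\,\nu(Y),\qquad \Lambda_k=C\prod_{j<k}\big(C4^jKe^{t_j}\big). \tag{16}$$

*Probability of failure.* The polynomial $D$ is homogeneous of degree $n$. By ($H_3$) and Lemma 1, the directions excluded at step $k$ have surface measure at most $Ct_k^pe^{-t_k}$. Thus (15) and (16) give

$$\mathbf P(E_k\setminus E_{k+1})\le C\Lambda_k4^kKt_k^pe^{-t_k}\le\exp\big(C(k+1)^2\log K-K(3/2)^k\big).$$

For large $K$, the right side is at most $\exp(-0.95K(3/2)^k)$ for every $k$. The probability that some $E_k$ fails is therefore at most

$$\rho^n+2e^{-0.95K}\le\rho^{1/(16n)}. \qquad\square$$

## 3. Convergence Analysis II: The Secant Method

For method (5), conditions ($H_2$) and ($H_3$) are replaced by a single condition.

Assume:

($C_1$) The matrix $G''(x^*)(z,\cdot)$ is invertible for some $z\in\mathbb R^n$. Equivalently, $J_Q\not\equiv0$.

This simpler condition suffices because of a gap between two growth rates. In $n+1$ steps, the direction of the error undergoes one application of the map $Q$, which has degree $2$. In the same time, the logarithm of the error is multiplied by about $\tau^{n+1}=\tau^n+1>2$.

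Define

$$a_0=\dots=a_n=1,\qquad a_{k+n+1}=a_{k+n}+a_k.$$

Induction gives $\tau^{k-n}\le a_k\le\tau^k$. Throughout this section, $x_0,\dots,x_n$ are independent and uniformly distributed in $U(x^*,\rho)$. With $x^*=0$, put

$$X_k=(x_k,\dots,x_{k+n}),\qquad Z_k=\big(\rho^{-a_k}x_k,\dots,\rho^{-a_{k+n}}x_{k+n}\big).$$

We first treat any fixed number of steps.

**Lemma 4.** *Assume ($H_1$) and ($C_1$). Fix $k\ge0$, $\gamma>0$, and a nonzero polynomial $\Pi$ on $\mathbb R^{n(n+1)}$. There is $\alpha>0$ with the following property. For all small $\rho$, there is an event $E$ of probability at least $1-\rho^\alpha$ on which $x_0,\dots,x_{k+n}$ are defined and*

$$\|Z_k\|\le\rho^{-\gamma},\qquad |\Pi(Z_k)|\ge\rho^\gamma.$$

*Moreover, $\mathbf P(E,\ Z_k\in Y)\le\rho^{-\gamma}|Y|$ for every measurable set $Y$.*

**Proof.** The assertion about $\Pi$ follows from the others, applied with a smaller exponent $\gamma'$. Indeed, if $\Pi$ has degree at most $d$, Lemma 1 bounds the additional probability of failure by $C\rho^{\gamma/d-(n^2+n+1)\gamma'}$.

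The other assertions are clear for $k=0$. Suppose that the lemma holds for $k$. Write $Z_k=Z=(z_0,\dots,z_n)$ and $\varepsilon_j=\rho^{a_{k+j}}$. By (8), $Z_{k+1}=(z_1,\dots,z_n,T(Z))$, where

$$T(Z)=\frac{\sum_j(\varepsilon_j/\varepsilon_0)\,\delta_jN_{\varepsilon_j}(z_j)}{\sum_j(\varepsilon_n/\varepsilon_j)\,\delta_j}.$$

As $\rho\to0$, the numerator and the denominator tend to the polynomials

$$F=\sum_{j:\,a_{k+j}=a_k}\delta_j^0Q(z_j),\qquad B=\sum_{j:\,a_{k+j}=a_{k+n}}\delta^0_j.$$

In the variable $z_0$, the degree of $F$ is at most two and $B$ is affine. Let $f=F/B$, and let primes denote derivatives with respect to $z_0$.

We claim that the polynomial $R=B^{2n}\det f'$ is nonzero. Take $z_1,\dots,z_n$ to be the standard basis. Then $\delta_0^0=1$, and for $j\ge1$ the minor $\delta_j^0$ is, up to sign, the $j$-th coordinate of $z_0$. Hence the linear part $\ell$ of $B$ is nonzero. As $s\to\infty$, the map $z_0\mapsto s^{-1}f(sz_0)$ tends to $Q/\ell$, locally in $C^1$ on $\{\ell\ne0\}$. With the rank-one projection $\pi_zh=z\,\ell(h)/\ell(z)$, we have

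$$(Q/\ell)'(z)=\frac{Q'(z)\,(I-\frac12\pi_z)}{\ell(z)},\qquad \det(Q/\ell)'(z)=\frac{J_Q(z)}{2\,\ell(z)^n}. \tag{17}$$

The claim follows from ($C_1$).

Apply the induction hypothesis with $\Pi=BR$ and a small exponent $\gamma'$. On the resulting event, $\|Z\|\le\rho^{-\gamma'}$ and $|B|,|R|\ge\rho^{C\gamma'}$, where $C$ does not depend on $\gamma'$. Take $\lambda=\rho^{-C_0\gamma'}$ with a large constant $C_0$. Then $\|f'(Z)^{-1}\|\le\lambda$. On the ball of radius $1/(4\lambda^2)$ about $z_0$, the value of $|B|$ is at least half its value at the center, and $\|f\|,\|f''\|\le\lambda$. By (7) and the quotient rule,

$$\|T-f\|+\|T'-f'\|\le\rho^{1-C\gamma'}$$

on this ball.

For small $\gamma'$, Lemma 2 therefore applies for each fixed $z_1,\dots,z_n$. Since $|\det f'(Z)|\ge\lambda^{-n}$, Fubini's theorem bounds the density of $Z_{k+1}$ on this event by $2^{n+1}\lambda^n\rho^{-\gamma'}$. Also, $\|Z_{k+1}\|\le\rho^{-\gamma'}+2\lambda$. Both bounds are at most $\rho^{-\gamma}$ when $\gamma'$ and $\rho$ are small. □

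After the first $n$ steps, the nodes have very different sizes. For nonzero nodes $X=(v_0,\dots,v_n)$, put

$$\Delta^-(X)=\det\big(\theta(v_0),\dots,\theta(v_{n-1})\big),\qquad \Delta^+(X)=\det\big(\theta(v_1),\dots,\theta(v_n)\big).$$

Let $\Omega_S(t)$ be the set of all such $X$ with

$$\|v_0\|\le e^{-13t},\qquad \|v_{j+1}\|\le e^{-13t}\|v_j\|\quad(0\le j<n),$$

$$|\Delta^\pm(X)|\ge e^{-t},\qquad |J_Q(\theta(v_0))|\ge e^{-t}.$$

**Lemma 5.** *Assume ($H_1$). For all sufficiently large $t$, the map $S$ is defined on $\Omega_S(t)$, and the following assertions hold.*

*(a) For $X\in\Omega_S(t)$,*

$$e^{-3t}\|v_0\|\|v_n\|\le\|S(X)\|\le e^{3t}\|v_0\|\|v_n\|.$$

*(b) For $X\in\Omega_S(t)$, there is a real number $a$ with $|a|\le C$ such that*

$$\|Q(\theta(v_0))-a\,\theta(S(X))\|\le e^{-8t}.$$

*(c) For fixed $v_1,\dots,v_n$, every shell $\mathcal S$, every $u\ge0$, and every measurable set $Y$,*

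$$\nu\big\{v_0\in\mathcal S:\ X\in\Omega_S(t),\ |J_Q(\theta(v_0))|\ge e^{-u},\ S(X)\in Y\big\}\le Ce^u\nu(Y).$$

**Proof.** Let $X\in\Omega_S(t)$. Fix $v_1,\dots,v_n$ and write $v_0=\varepsilon z$ with $1\le\|z\|\le2$. Use (8) with $\varepsilon_0=\varepsilon$ and $\varepsilon_j=\|v_j\|$ for $j\ge1$. As a function of $z$,

$$T(z):=\frac{S(X)}{\varepsilon\|v_n\|}=\frac{\Delta^+Q(z)+O_1(e^{-13t})}{\ell(z)+O_1(e^{-13t})},$$

where $\ell(z)=(-1)^n\det\big(z,\theta(v_1),\dots,\theta(v_{n-1})\big)$.

Let $f=\Delta^+Q/\ell$. At the points under consideration, $e^{-t}\le|\ell(z)|\le2$. By (10), (17), and the identity $(I-\frac12\pi_z)^{-1}=I+\pi_z$,

$$ce^{-2t}\le\|f(z)\|\le Ce^t,\qquad \|f'(z)^{-1}\|\le Ce^{3t}.$$

Take $\lambda=C_0e^{3t}$ with a large constant $C_0$. On the balls of Lemma 2 we have $|\ell|\ge e^{-t}/2$. Hence $\|f''\|\le\lambda$ there, and (9) gives

$$\|T-f\|+\|T'-f'\|\le Ce^{-10t}.$$

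Taking $\varepsilon=\|v_0\|$ proves (a). Multiplying the estimate for $T-f$ by $|\ell(z)/\Delta^+|\le e^t$ proves (b).

For large $t$, Lemma 2 applies and $\|T(z)\|\le2\|f(z)\|$. By (17), at the points counted in (c),

$$\frac{|\det f'(z)|}{\|f(z)\|^n}=\frac{|J_Q(z)|}{2\|Q(z)\|^n}\ge ce^{-u}.$$

Now (11) with $g(w)=\|w\|^{-n}\mathbf 1_Y(\varepsilon\|v_n\|w)$ gives (c). □

The determinants $\Delta^\pm$ do not enter the bound in (c). Thus a loss of general position does not increase the density bound at later steps.

**Theorem 2.** *Assume ($H_1$) and ($C_1$), and let $0<\zeta<1$. There is $\alpha>0$ such that the following holds for all sufficiently small $\rho$. If $x_0,\dots,x_n$ are independent and uniformly distributed in $U(x^*,\rho)$, then, with probability at least $1-\rho^\alpha$, all iterates of method (5) are well defined,*

$$\rho^{(1+\zeta)a_k}\le\|x_k-x^*\|\le\rho^{(1-\zeta)a_k}\qquad\text{for every }k\ge0, \tag{18}$$

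*and*

$$\lim_{k\to\infty}\tau^{-k}\log\frac1{\|x_k-x^*\|}\quad\text{exists and lies in }(0,\infty). \tag{19}$$

*In particular, on this event the convergence is Q-superlinear and the R-order is exactly $\tau$.*

**Proof.** *Parameters.* Choose $\mu$ with $2^{1/(n+1)}<\mu<\tau$. Since $\mu^{n+1}>2$, there is an integer $m\ge1$ such that $d=n2^m$ and $r=m(n+1)$ satisfy

$$\mu^r\ge\frac{8d}{\mu-1}. \tag{20}$$

Let $Q^m$ be the $m$-th iterate of $Q$, and put $W=J_Q\circ Q^m$. By ($C_1$), the image of $Q$ has nonempty interior, so composition with $Q$ sends nonzero polynomials to nonzero polynomials. Hence $W$ is a nonzero homogeneous polynomial of degree $d$. Set

$$L=\log\frac1\rho,\qquad A=1+\frac3{1-\mu/\tau},\qquad K=\frac{\zeta\,\tau^{-2n}}{3A+13}\,L,$$

$$t_k=K\mu^k,\qquad u_k=2K\mu^{k-r}.$$

By (20), $u_k\le t_k$ and

$$\sum_{j<k}u_j\le\frac{t_k}{4d}. \tag{21}$$

Write $s_k=\log(1/\|x_k\|)$ and $\theta_k=\theta(x_k)$. Let $\bar\nu$ be the product of $n+1$ copies of $\nu$.

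*The events.* Apply Lemma 4 at finitely many indices, with the polynomials $\|z_0\|^2$ and $J_Q(z_0)$ and a sufficiently small $\gamma$. We obtain an event $E_n$, whose complement has probability at most a positive power of $\rho$, on which

$$|s_j-a_jL|\le K\quad(0\le j\le2n),\qquad |J_Q(\theta_j)|\ge e^{-u_j}\quad(n\le j<n+r). \tag{22}$$

On $\{\|Z\|\le\rho^{-\gamma}\}$, Lebesgue measure is at most $\rho^{-\gamma n(n+1)}\bar\nu$. Moreover, $\bar\nu$ is invariant under dilations of each factor. Hence, for small $\gamma$, we also have

$$\mathbf P(E_n,\ X_n\in Y)\le e^{K/(4d)}\,\bar\nu(Y). \tag{23}$$

For $k\ge n$, define

$$E_{k+1}=E_k\cap\big\{|\Delta^\pm(X_k)|\ge e^{-t_k},\ |W(\theta_k)|\ge e^{-t_k}\big\}.$$

*The induction.* We claim that the following assertions hold on $E_k$, for every $k\geq n$:

(i) $X_j\in\Omega_S(t_j)$ for $n\le j<k$, so that $X_k$ is defined;

(ii) $|s_j-a_jL|\le AK\tau^j$ for $j\le k+n$;

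(iii) $|J_Q(\theta_k)|\ge e^{-u_k}$.

Assertion (i) is clear for $k=n$. We assume (i) at the index $k$, deduce (ii) and (iii), and then prove (i) at the index $k+1$.

By Lemma 5(a),

$$|s_{j+n+1}-s_{j+n}-s_j|\le3K\mu^j\qquad(n\le j<k). \tag{24}$$

The numbers $e_j=\tau^{-j}|s_j-a_jL|$ therefore satisfy

$$e_{j+n+1}\le\tau^{-1}e_{j+n}+\tau^{-n-1}e_j+3K(\mu/\tau)^j.$$

Since $\tau^{-1}+\tau^{-n-1}=1$, this inequality and (22) give $e_j\le AK$. This is (ii).

For $k<n+r$, assertion (iii) is part of (22). For $k\ge n+r$, put $j=k-r$. Apply Lemma 5(b) at the $m$ indices $j,\ j+(n+1),\dots,k-(n+1)$. The map $Q$ is homogeneous, even, and Lipschitz on bounded sets. Hence there is a real number $a$ with $|a|\le C$ such that

$$\|Q^m(\theta_j)-a\theta_k\|\le Ce^{-8t_j}.$$

It follows that

$$e^{-t_j}\le|W(\theta_j)|\le C|J_Q(\theta_k)|+Ce^{-8t_j}.$$

For small $\rho$, this gives $|J_Q(\theta_k)|\ge e^{-2t_j}=e^{-u_k}$, which is (iii).

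For $k\le j<k+n$, we have $a_{j+1}-a_j=a_{j-n}\ge\tau^{j-2n}$. By (ii) and the choice of $K$,

$$s_{j+1}-s_j\ge\tau^j\big(\tau^{-2n}L-3AK\big)\ge13t_k.$$

In the same way, $s_k\ge13t_k$. Together with (iii) and the definition of $E_{k+1}$, this shows that $X_k\in\Omega_S(t_k)$ on $E_{k+1}$. The induction is complete.

*Density bounds.* By (ii), on $E_k$ each component of $X_k$ lies in a fixed union of at most $CK\tau^k$ shells. Passing from $X_k$ to $X_{k+1}$ keeps $n$ components and replaces $x_k$ by $S(X_k)$. Thus (iii), (23), Lemma 5(c), and Fubini's theorem give, by induction,

$$\mathbf P(E_k,\ X_k\in Y)\le\Lambda_k\bar\nu(Y),\qquad \Lambda_k=e^{K/(4d)}\prod_{j=n}^{k-1}\big(CK\tau^je^{u_j}\big).$$

*Probability of failure.* By Lemma 1, the tuples of directions excluded at step $k$ have measure at most $Ce^{-t_k/d}$. Using (21), we obtain

$$\mathbf P(E_k\setminus E_{k+1})\le\Lambda_k\,(CK\tau^k)^{n+1}e^{-t_k/d}\le\exp\Big(C(k+1)^2\log K-\frac{K\mu^k}{2d}\Big).$$

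For large $K$, the sum of these bounds is at most $e^{-K/(4d)}$. Hence $\bigcap_kE_k$ has probability at least $1-\rho^\alpha$ for some $\alpha>0$.

*The order.* On this intersection, (ii) gives (18), because $AK\tau^k\le\zeta a_kL$. By (24), the numbers $y_k=\tau^{-k}s_k$ satisfy

$$y_{k+n+1}=\tau^{-1}y_{k+n}+\tau^{-n-1}y_k+\xi_k,\qquad \sum_k|\xi_k|<\infty.$$

The companion matrix of this recurrence is stochastic and irreducible, and it has a positive diagonal entry. Its powers therefore converge to a matrix with equal rows. Since the perturbation is summable, $y_k$ converges. The limit is positive by (18), which proves (19). □

**Remark 1.** Both theorems apply to a random perturbation of any sufficiently close guess $\hat x$. If $\|\hat x-x^*\|\le\rho$, the uniform law on $U(\hat x,\rho)$ is at most $2^n$ times the uniform law on $U(x^*,2\rho)$. The conclusions then hold with $2\rho$ in place of $\rho$, and the bound on the probability of failure is multiplied by a constant.

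**Remark 2.** On the events of Theorems 1 and 2, the divided differences in (2) exist and converge to $G'(x^*)$. Indeed, the determinant in (6) is at least $ce^{-nt_k}$ for method (4) and at least $\frac12e^{-t_k}$ for method (5). The distance from the divided difference to $G'(x^*)$ is at most $C\max_j\|v_j-x^*\|$ divided by this determinant. Also, (19) shows that the computational order of convergence used in [1] tends to $\tau$ for method (5).

**Remark 3.** Theorem 2 requires all $n+1$ starting points to be random. It does not cover the usual start of Anderson acceleration, in which they are all generated from one point.

## 4. Special Cases and Applications

We first show that the hypotheses are generic.

**Proposition 1.** *Fix an invertible matrix $G'(x^*)$.*

*(a) Condition ($C_1$) holds for all values of $G''(x^*)$ outside a proper algebraic subset.*

*(b) Suppose that the eigenvalues $\lambda_i$ of $M=I+G'(x^*)$ are distinct and that $\lambda_i\lambda_j\ne\lambda_l$ for all $i,j,l$. Then ($H_2$) holds, and ($H_3$) holds for almost every value of $G''(x^*)$.*

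*The eigenvalue conditions in (b) hold for almost every $G'(x^*)$.*

**Proof.** The map $G''(x^*)\mapsto Q$ is a linear isomorphism onto the space of homogeneous quadratic maps. The condition $J_Q\equiv0$ is algebraic, and it fails for $Q(z)=(z_1^2,\dots,z_n^2)$. This proves (a).

Distinct eigenvalues imply ($H_2$). The operator $\mathcal M:Q\mapsto Q\circ M$ has the eigenvalues $\lambda_i\lambda_j$, and $q=\chi(\mathcal M)Q/\chi(1)$. Since $\chi(\lambda_i\lambda_j)\ne0$, the map $Q\mapsto q$ is also a linear isomorphism. It therefore suffices to prove ($H_3$) for almost every $q$.

Let $q_i(z)=z^{\mathsf T}\Gamma_iz$, where all entries of the matrices $\Gamma_i$ are independent standard normal variables. For a fixed unit vector $\theta$, the rows of $q'(\theta)$ are independent normal vectors with covariance $2(I+\theta\theta^{\mathsf T})$. Thus $J_q(\theta)$ is distributed as a fixed multiple of the determinant of a standard Gaussian matrix.

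The modulus of that determinant is a product of independent chi variables with $1,\dots,n$ degrees of freedom. The first has a bounded density, and the others have integrable reciprocals. Hence $\mathbf P(|J_q(\theta)|\le s)\le Cs$, uniformly in $\theta$. By Fubini's theorem,

$$\sum_{j\ge1}j^{-2}e^j\,\omega\{\theta:|J_q(\theta)|\le e^{-j}\}$$

has finite expectation. It is therefore finite for almost every $q$, which gives ($H_3$) with $p=2$.

Finally, the matrices that violate the eigenvalue conditions form a proper algebraic subset. □

The conditions can also be checked for a given system.

**Case 1: Sufficient conditions for ($H_3$).** If the gradient of $J_q$ is nonzero at each of its nonzero real zeros, then ($H_3$) holds with $p=0$. Indeed, by Euler's identity, zero is then a regular value of $J_q$ on the sphere. If $J_q$ is a product of $n$ independent real linear forms, direct integration gives ($H_3$) with $p=n-1$.

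**Case 2: Two equations.** Here $J_q$ is a binary quadratic form, so ($H_3$) holds whenever its discriminant is nonzero. Condition ($C_1$) says exactly that the Hessians of the two equations at $x^*$ are linearly independent.

**Case 3: Semilinear and Hammerstein systems.** Let

$$G(x)=A_0x+A_1\big(g_1(x_1),\dots,g_n(x_n)\big)^{\mathsf T}+b_0.$$

Then $G''(x^*)(z,\cdot)=A_1\operatorname{diag}\big(g_j''(x_j^*)z_j\big)$. Condition ($C_1$) holds exactly when $A_1$ is invertible and every $g_j''(x_j^*)$ is nonzero.

Consequently, Theorem 2 applies to the discrete Bratu problem in Example 6 of [1], at every solution with an invertible Jacobian. It also applies to the cubic boundary value problem and the Hammerstein system in Examples 3 and 4 of [1], at every such solution with no zero component. In the Hammerstein case, $A_1$ is invertible because it is, up to sign, a positive definite Green matrix times a diagonal matrix of positive weights.

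## 5. Examples

**Example 1.** *General position can fail from most starting points.* Let $\lambda_i$ be the $i$-th prime, and let

$$G_i(x)=(\lambda_i-1)(x_i-x_i^2),\qquad x^*=0.$$

Then $M=\operatorname{diag}(\lambda_i)$, $Q_i(z)=z_i^2$, and $q_i(z)=\kappa_iz_i^2$ with $\kappa_i=\chi(\lambda_i^2)/\chi(1)\ne0$. By Case 1, all hypotheses of both theorems hold. We show that, for each method, (6) fails with probability tending to one as $\rho\to0$.

When treating method (5), replace every $\kappa_i$ by $1$. Let $\psi(z)$ be the ratio of the second largest to the largest of the numbers $|\kappa_iz_i|$. This function is Lipschitz on the sphere, and the quadratic map of the method replaces it by its square. On the events of the theorems, Lemmas 3(a) and 5(b) give

$$\psi(x_{k'})\le\psi(x_k)^2+Ce^{-t_k}.$$

Here $k'=k+1$ for method (4), while $k'=k+n+1$ and $k\ge n$ for method (5). The error terms tend to zero and are at most $\rho^\beta$ for some $\beta>0$.

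Apply Lemma 1 or Lemma 4 to the polynomial $\prod_{i<j}(\kappa_i^2z_i^2-\kappa_j^2z_j^2)$. With probability tending to one, we have $\psi\le1-\rho^{\beta/2}$ at $x_0$ for method (4), and at $x_n,\dots,x_{2n}$ for method (5). The displayed recurrence preserves this bound. The upper limit of $\psi(x_k)$ is then less than one and at most its own square, so it is zero.

For method (4), the errors therefore align with a coordinate axis. So do all the differences $v_{j+1}-v_j$, and the determinant in (6) tends to zero.

For method (5), the errors in each residue class modulo $n+1$ align with a coordinate axis, and two of these classes share an axis. The direction of $x_{k+1}-x_k$ is $-\theta(x_k)+o(1)$. Since $n\ge2$, infinitely many sets of $n$ consecutive differences contain both classes. The determinant in (6) therefore has lower limit zero.

**Example 2.** Consider the system in Example 5 of [1],

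$$3t_1^2t_2+t_2^2-1+|t_1-1|=0,\qquad t_1^4+t_1t_2^3-1+|t_2|=0.$$

It is smooth near its solution $x^*\approx(0.8947,0.3278)$. The matrix $M$ has eigenvalues $\lambda_1\approx5.013$ and $\lambda_2\approx-0.965$, with eigenvectors $w_1\approx(1,1.064)$ and $w_2\approx(1,-0.891)$. The vectors $g_{ij}=G''(x^*)(w_i,w_j)$ are

$$g_{11}\approx(15.66,12.28),\qquad g_{12}\approx(1.00,7.99),\qquad g_{22}\approx(-6.01,10.43).$$

Both $\det(g_{11},g_{12})$ and $\det(g_{12},g_{22})$ are positive, so ($C_1$) holds. Up to a common nonzero factor, $J_q(w_1)$ and $J_q(w_2)$ equal these determinants multiplied by $\chi(\lambda_1^2)>0$ and $\chi(\lambda_2^2)<0$, respectively. Thus $J_q$ is indefinite, and ($H_3$) holds by Case 2. Both theorems apply.

**Example 3.** *Exceptional points and a nondegeneracy condition are unavoidable.* In Example 1, method (4) is undefined at every point with a zero coordinate. Method (5) is undefined whenever the starting points lie in one coordinate hyperplane. Hence neither method has a ball of convergence.

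Next, suppose that the last equation of a system is $x_n=0$, as in Example 1 of [1]. Every value of $S$ then lies in this hyperplane. Both methods eventually encounter affinely dependent residuals, and so break down from every start. Thus ($C_1$) and ($H_3$) cannot simply be omitted.

## 6. Conclusions

For generic $C^3$ systems with a nonsingular solution, Henrici's Steffensen method and the sequential secant method attain their classical orders without any safeguard. This holds from all starting configurations near the solution, apart from a proportion bounded by a power of the radius. Uniform general position is not needed, and it can fail along most of the convergent sequences. The probability estimates take the place of a radius of convergence, which these methods do not have in general.

The results are local, finite-dimensional, and stated for exact arithmetic. We have not optimized the exponents in the probability bounds. It remains open whether ($H_3$) can be weakened to $J_q\not\equiv0$, and whether Theorem 2 extends to starting nodes generated from a single random point.
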